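# ON THE COMPATIBLE RELAXATION BOUND IN AMG

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Falgout and Vassilevski that bounds their measure of coarse-grid quality in terms of the energy-norm convergence factor of compatible relaxation. The hypotheses and the constant are the original ones: the system matrix is symmetric positive definite, and the smoother is a contraction in the energy norm but need not be symmetric. The proof uses one projection and two auxiliary vectors. The same argument refines the bound and, for symmetric smoothers, lowers the constant in the corresponding estimate for habituated compatible relaxation.

**Key words.** algebraic multigrid, compatible relaxation, ideal interpolation

## 1. Introduction

An algebraic multigrid (AMG) method usually selects its coarse variables before any interpolation operator is available. Brandt [1] proposed testing the selection by *compatible relaxation*: freeze the coarse variables, relax, and observe how quickly the error decays. Coarsening algorithms based on this test were developed by Livne [6] and by Brannick and Falgout [3].

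Falgout and Vassilevski [4] justified the test. They attached to the coarse variables a number $\mu^\star$ that controls two-level convergence with ideal interpolation. Their main result [4, Theorem 5.1] is that, for a symmetric positive definite (SPD) system and any smoother that contracts the energy norm,

$$\mu^\star\le \frac{\Delta^2}{2-\omega}\cdot\frac{1}{1-\rho_s}.$$

Here $\rho_s$ is the energy-norm convergence factor of compatible relaxation, and $\Delta$ and $\omega$ are constants of the smoother. Their proof rests on a comparison of two measures, the solution of a min-max problem, and a chain of coercivity estimates for a symmetrized iteration.

The surrounding theory has since been sharpened and shortened. An exact two-level convergence identity is given in [5], and [7, 9] survey the subject. Ideal interpolation is now well understood in terms of an energy-orthogonal projector [2, 10, 12], a description that we use. The compatible relaxation bound, however, is recalled without a new proof in [2], as is the comparison of measures in [12]. For nonsymmetric smoothers, we are not aware of an earlier proof of the bound that is simpler than the original.

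In this paper, we prove the bound directly from the definitions. We keep the three-part outline of [4], but each part becomes an argument of a few lines. The largest saving comes from viewing a given vector as the *correction* made by one sweep of compatible relaxation. The coercivity estimates are then replaced by the triangle inequality. None of our proofs depends on a cited result.

Section 2 contains the definitions, and Section 3 contains the proof and two by-products. In Section 4, we connect the bound to two-level convergence. In Section 5, we test its sharpness on two examples. Only Section 2 and the proof of Theorem 3.1 are needed for the main result.

## 2. The Measure and the Smoother

We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product. For an SPD matrix $X$, we set $\|\mathbf v\|_X:=\langle X\mathbf v,\mathbf v\rangle^{1/2}$ and use the same symbol for the induced matrix norm.

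Let $A$ be a real $n\times n$ SPD matrix, and let the smoother have error propagator $I-M^{-1}A$. Our standing assumption is that

$$N:=M+M^T-A\quad\text{is SPD}.\tag{2.1}$$

Expanding the square gives the familiar identity

$$\|\mathbf u-\mathbf z\|_A^2=\|\mathbf u\|_A^2-\langle N\mathbf z,\mathbf z\rangle\qquad\text{whenever } M\mathbf z=A\mathbf u,\tag{2.2}$$

so (2.1) says exactly that $\|I-M^{-1}A\|_A<1$.

The symmetric part $H:=\frac12(M+M^T)=\frac12(N+A)$ is SPD, and $\langle M\mathbf v,\mathbf v\rangle=\|\mathbf v\|_H^2$. Let $\Delta\ge1$ be any constant such that

$$\langle M\mathbf w,\mathbf v\rangle\le\Delta\,\|\mathbf w\|_H\|\mathbf v\|_H\qquad\text{for all }\mathbf v,\mathbf w,\tag{2.3}$$

and let $\omega:=\lambda_{\max}(H^{-1}A)$. Since $N=2H-A$, we have $0<\omega<2$ and

$$\|\mathbf w\|_N^2\ge(2-\omega)\|\mathbf w\|_H^2\qquad\text{for all }\mathbf w.\tag{2.4}$$

The coarse variables are $R\mathbf u$, where $R$ is a fixed $n_c\times n$ matrix of rank $n_c$, with $0<n_c<n$. An *interpolation operator* is an $n\times n_c$ matrix $P$ with $RP=I$. With $\widetilde M:=MN^{-1}M^T$, the measure of [4] and its optimal value are

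$$\mu(PR,\mathbf e):=\frac{\|(I-PR)\mathbf e\|_{\widetilde M}^2}{\|\mathbf e\|_A^2},\qquad \mu^\star:=\inf_{P:\,RP=I}\ \max_{\mathbf e\ne0}\ \mu(PR,\mathbf e).\tag{2.5}$$

The infimum is attained (Lemma 4.1), although the main proof does not need this fact.

Finally, let the columns of $S$ be a basis of $\operatorname{null}(R)$, and put $A_s:=S^TAS$ and $M_s:=S^TMS$. The error propagator of compatible relaxation and its convergence factor are

$$E:=I-M_s^{-1}A_s,\qquad \rho_s:=\|E\|_{A_s}.\tag{2.6}$$

The matrix $M_s+M_s^T-A_s=S^TNS$ is SPD. Hence $M_s$ is invertible, and (2.2) applied to the pair $A_s,M_s$ gives $\rho_s<1$.

## 3. Compatible Relaxation

We can now prove [4, Theorem 5.1].

**Theorem 3.1.** *If $A$ and $M+M^T-A$ are SPD, then*

$$\mu^\star\le\frac{\Delta^2}{2-\omega}\cdot\frac1{1-\rho_s}.\tag{3.1}$$

*Proof.* Let $\Pi$ be the $A$-orthogonal projector onto $\operatorname{null}(R)$. Take any right inverse $P_0$ of $R$, and set $P_\star:=(I-\Pi)P_0$. Then $RP_\star=I$. Also $P_\star R=I-\Pi$, because $I-P_0R$ maps into $\operatorname{null}(R)$. Thus, for any $\mathbf e\neq0$, there is an $\mathbf x$ with

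$$\mathbf v:=(I-P_\star R)\mathbf e=\Pi\mathbf e=S\mathbf x,\qquad \|\mathbf x\|_{A_s}=\|\Pi\mathbf e\|_A\le\|\mathbf e\|_A.\tag{3.2}$$

Put $\mathbf w:=N^{-1}M^T\mathbf v$. By (2.3) and (2.4),

$$\|\mathbf w\|_N^2=\langle M\mathbf w,\mathbf v\rangle\le\frac{\Delta}{\sqrt{2-\omega}}\,\|\mathbf w\|_N\|\mathbf v\|_H,\qquad\text{so}\qquad \|\mathbf v\|_{\widetilde M}^2=\|\mathbf w\|_N^2\le\frac{\Delta^2}{2-\omega}\,\|\mathbf v\|_H^2.\tag{3.3}$$

Put $\mathbf y:=A_s^{-1}M_s\mathbf x$. Then $\mathbf x=\mathbf y-E\mathbf y$, so $\|\mathbf x\|_{A_s}\ge(1-\rho_s)\|\mathbf y\|_{A_s}$ by the triangle inequality. Therefore

$$\|\mathbf v\|_H^2=\langle M_s\mathbf x,\mathbf x\rangle=\langle A_s\mathbf y,\mathbf x\rangle\le\|\mathbf y\|_{A_s}\|\mathbf x\|_{A_s}\le\frac{\|\mathbf x\|_{A_s}^2}{1-\rho_s}.\tag{3.4}$$

Together, (3.2)–(3.4) bound $\mu(P_\star R,\mathbf e)$ by the right-hand side of (3.1). ∎

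**Remark 3.1.** The three steps replace the following parts of the original proof.

- Step (3.2) replaces the Schur complement minimization in [4, Theorem 3.1]. The operator $P_\star$ is the ideal interpolation of [4], and its relation to $\Pi$ is known; see [2, Remark 8], [10], and [12, Lemma 3.2].
- Step (3.3) replaces [4, Lemma 2.3]. That lemma is proved by comparing $H^{-1}$ with the symmetric part of $M^{-1}$, inverting a Rayleigh quotient, and evaluating a generalized eigenvalue.
- Step (3.4) replaces the body of the proof of [4, Theorem 5.1]. There the iteration is symmetrized and conjugated by $A_s^{1/2}$, and two quadratic estimates are derived and added to obtain a coercivity bound. The purpose is to show that $\|A_s^{-1}M_s\|_{A_s}\le(1-\rho_s)^{-1}$. For symmetric $M$, this can be read off from the eigenvalues. Our point is that symmetry is irrelevant: since $A_s^{-1}M_s=(I-E)^{-1}$, the inequality is the classical Neumann series bound.

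The last observation also explains the factor $1/(1-\rho_s)$. It bounds the sum of the errors over all sweeps, and we may keep the sum itself. Sums of powers of a compatible relaxation propagator also occur in the work of Moussa and Kahl [8], who use them to construct transfer operators.

**Corollary 3.2.** *Under the hypotheses of Theorem 3.1,*

$$\mu^\star\le\frac{\Delta^2}{2-\omega}\,\tau,\qquad\text{where}\quad \tau:=\sum_{k=0}^\infty\|E^k\|_{A_s}\le\frac1{1-\rho_s}.\tag{3.5}$$

*Proof.* We have $\mathbf y=\sum_{k\ge0}E^k\mathbf x$, so we may use $\|\mathbf y\|_{A_s}\le\tau\|\mathbf x\|_{A_s}$ in (3.4). ∎

For symmetric $M$, the bounds (3.1) and (3.5) coincide. In general, their ratio can be arbitrarily large (Section 5.2).

### 3.1. Habituated Compatible Relaxation

The habituated variant [6] applies the full smoother and then resets the coarse variables. When $S^TS=I$, its error propagator is

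$$E_h:=I-S^TM^{-1}AS.$$

Writing $\mathbf x$ as a correction works here as well. It gives the estimate [4, (5.19)], with the numerator $2$ replaced by $\omega<2$.

**Theorem 3.3.** *Let $A$, $M$, and $2M-A$ be SPD, let $S^TS=I$, and suppose that $\rho_h:=\|E_h\|_{A_s}<1$. Let $\gamma\in[0,1)$ satisfy*

$$\langle M\mathbf v,\mathbf r\rangle\le\gamma\,\|\mathbf v\|_M\|\mathbf r\|_M\qquad\text{for all }\mathbf v\in\operatorname{range}(S),\ \mathbf r\in\operatorname{range}(R^T).\tag{3.6}$$

*Then*

$$\mu^\star\le\frac1{2-\omega}\cdot\frac1{1-\gamma^2}\cdot\frac{\omega}{(1-\rho_h)^2}.\tag{3.7}$$

*Proof.* Here $H=M$, and we may take $\Delta=1$. Let $\mathbf v=S\mathbf x$ be as in (3.2). Solve $\mathbf x=\mathbf y-E_h\mathbf y$, so that $\|\mathbf y\|_{A_s}\le\|\mathbf x\|_{A_s}/(1-\rho_h)$. The vector $\mathbf z:=M^{-1}AS\mathbf y$ satisfies

$$\|\mathbf z\|_M^2=\langle AS\mathbf y,\mathbf z\rangle\le\|\mathbf y\|_{A_s}\|\mathbf z\|_A\le\sqrt\omega\,\|\mathbf y\|_{A_s}\|\mathbf z\|_M.$$

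Moreover, $S^T\mathbf z=\mathbf x=S^T\mathbf v$, so $\mathbf r:=\mathbf v-\mathbf z$ lies in $\operatorname{null}(S^T)=\operatorname{range}(R^T)$. By (3.6),

$$\|\mathbf z\|_M^2\ge\|\mathbf v\|_M^2-2\gamma\|\mathbf v\|_M\|\mathbf r\|_M+\|\mathbf r\|_M^2\ge(1-\gamma^2)\|\mathbf v\|_M^2.$$

Hence $(1-\gamma^2)\|\mathbf v\|_M^2\le\omega(1-\rho_h)^{-2}\|\mathbf x\|_{A_s}^2$. Combining this with (3.2) and (3.3) proves (3.7). ∎

We do not revisit the other two variants of compatible relaxation, which are treated in [4, Theorems 5.3 and 5.4].

## 4. Interpolation and Two-Level Convergence

For completeness, this section supplies the remaining steps from compatible relaxation to a convergent two-level method. The results are those of [4].

For an SPD matrix $X$, define $\mu_X$ and $\mu_X^\star$ by (2.5) with $X$ in place of $\widetilde M$, and let

$$\kappa_X:=\max_{\mathbf x\ne0}\frac{\|S\mathbf x\|_X^2}{\|S\mathbf x\|_A^2}.$$

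**Lemma 4.1.** *Let $A$ and $X$ be SPD. If $RP=I$ and $Q=PR$, then*

$$\kappa_X\le\max_{\mathbf e\ne0}\mu_X(Q,\mathbf e)\le\kappa_X\,\|I-Q\|_A^2.\tag{4.1}$$

*In particular, $\mu_X^\star=\kappa_X$, and this value is attained at $P_\star$.*

*Proof.* The matrix $I-Q$ fixes every vector of $\operatorname{range}(S)$, which gives the lower bound. It maps $\mathbb R^n$ into $\operatorname{range}(S)$, which gives the upper bound. For $P=P_\star$, we have $\|I-Q\|_A=\|\Pi\|_A=1$. ∎

This recovers the min-max value in [4, Theorem 3.1]. (The minimizer need not be unique; see [12].) The upper bound is [4, Theorem 4.2], where the stability condition $\|I-Q\|_A^2\le\eta$ is stated in three equivalent forms. The equivalence is classical [11], and can be seen as follows. If nonzero vectors $\mathbf p\in\operatorname{range}(P)$ and $\mathbf s\in\operatorname{range}(S)$ make an angle $\theta$ in the $A$-inner product, then $\min_t\|\mathbf p+t\mathbf s\|_A=\|\mathbf p\|_A\sin\theta$, and likewise with $\mathbf p$ and $\mathbf s$ exchanged. Hence $\|Q\|_A^2\le\eta$ and $\|I-Q\|_A^2\le\eta$ each hold if and only if $\cos^2\theta\le1-1/\eta$ for all such pairs.

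Let $Q_A$ be the $A$-orthogonal projector onto $\operatorname{range}(P)$. The next statement is [4, Theorem 2.2] combined with the bounds above. Its original proof is already short, and we follow it in our notation.

**Theorem 4.2.** *Let $A$ and $M+M^T-A$ be SPD, let $RP=I$, and put $Q=PR$. If $\mu(Q,\mathbf e)\le K$ for all $\mathbf e\ne0$, then $K\ge1$ and*

$$\|(I-M^{-1}A)(I-Q_A)\|_A^2\le1-\frac1K.\tag{4.2}$$

*If $\|I-Q\|_A^2\le\eta$, one may take $K=\eta\Delta^2/\big((2-\omega)(1-\rho_s)\big)$.*

*Proof.* Let $\mathbf u\ne0$ be $A$-orthogonal to $\operatorname{range}(P)$, and put $\mathbf z:=M^{-1}A\mathbf u$ and $\mathbf v:=(I-Q)\mathbf u$. Then

$$\|\mathbf u\|_A^2=\langle A\mathbf u,\mathbf v\rangle=\langle\mathbf z,M^T\mathbf v\rangle\le\|\mathbf z\|_N\|\mathbf v\|_{\widetilde M}\le\sqrt K\,\|\mathbf z\|_N\|\mathbf u\|_A.$$

By (2.2), $0\le\|\mathbf u-\mathbf z\|_A^2\le(1-1/K)\|\mathbf u\|_A^2$. This gives $K\ge1$. It also gives (4.2), since $I-Q_A$ projects $A$-orthogonally onto the space of such $\mathbf u$. The last assertion follows from Lemma 4.1 and Theorem 3.1. ∎

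## 5. Examples

The first example shows that the short proof loses nothing in the constant. The second separates Corollary 3.2 from Theorem 3.1. In both, we compute $\mu^\star$ from Lemma 4.1 and use the smallest admissible constant in (2.3), which is the spectral norm $\Delta=\|H^{-1/2}MH^{-1/2}\|$.

### 5.1. A Case of Equality

For $0<a\le1$ and real $b$, let

$$A=aI,\qquad M=\begin{bmatrix}1&b\\-b&1\end{bmatrix},\qquad R=\begin{bmatrix}0&1\end{bmatrix},\qquad S=\begin{bmatrix}1\\0\end{bmatrix}.$$

Then $H=I$, $N=(2-a)I$, $\omega=a$, $\Delta^2=1+b^2$, and $\rho_s=1-a$. Since $\widetilde M=\frac{1+b^2}{2-a}I$,

$$\mu^\star=\frac{1+b^2}{(2-a)\,a}=\frac{\Delta^2}{2-\omega}\cdot\frac1{1-\rho_s}.$$

Thus equality occurs in (3.1) for every $\Delta\ge1$ and every $\rho_s\in[0,1)$, with $\omega=1-\rho_s$.

### 5.2. Convergence in Two Sweeps

For $0<t<1$, let

$$A=I,\qquad M=\begin{bmatrix}1&t&0\\0&1&0\\0&0&1\end{bmatrix},\qquad R=\begin{bmatrix}0&0&1\end{bmatrix},\qquad S=\begin{bmatrix}1&0\\0&1\\0&0\end{bmatrix}.$$

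The eigenvalues of $N$ are $1$ and $1\pm t$, so (2.1) holds. Direct computation gives

$$E=\begin{bmatrix}0&t\\0&0\end{bmatrix},\qquad \widetilde M=\operatorname{diag}\Big(1,\frac1{1-t^2},1\Big),\qquad \omega=\frac2{2-t},\qquad\Delta^2=\frac4{4-t^2}.$$

Hence $\rho_s=t$, $\tau=1+t$, and $\mu^\star=1/(1-t^2)$. The bounds (3.1) and (3.5) exceed $\mu^\star$ by the factors

$$\frac{2(1+t)}{(2+t)(1-t)}\qquad\text{and}\qquad\frac{2(1+t)^2}{2+t},$$

respectively. As $t\to1$, the first factor is unbounded, while the second stays below $8/3$.
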